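# The Price of Ruling Out Negative Transfer: Sharp Bounds for Arbitrary Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax estimators for transfer learning improve on the target-only estimator when they are given a valid bound on the distance between source and target, but they can be arbitrarily worse when that bound is wrong. We show that in Gaussian linear regression with $d$ features, no such bound is needed. Any transfer procedure, treated as a black box and fed arbitrary source data, can be converted into one whose risk is below that of target-only least squares at every parameter value. On a ball of radius $e^L$, with $\log d\lesssim L\lesssim d^{1/3}$, the conversion multiplies the risk by $1+O(L^{3/2}/\sqrt d)$ and adds $e^{-L}$. We prove that this order is optimal. We also determine the cost of aggregating $M$ arbitrary estimators without sample splitting: it is of order $\min\{d,\sqrt d\log M\}$, in contrast to the order $\log M$ known for fixed or affine estimators. As an application, one estimator avoids negative transfer everywhere and attains the minimax transfer risk up to a factor $1+o(1)$ and a polynomially small remainder, for every distance, every pair of designs and every target of polynomial norm.

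## 1 INTRODUCTION

Transfer learning uses data from source domains to improve inference in a target domain. Its main hazard is negative transfer: if the sources resemble the target less than was assumed, the result can be worse than ignoring them. A firm that forecasts demand in a new market from its older markets rarely knows in advance how similar they are. It would like to keep the full benefit of its preferred method when the sources help, and to lose nothing when they do not.

Zhang et al. (2022) study linear regression with a known bound $U$ on the Fisher-Rao distance between source and target. They determine the minimax risk up to a constant from the generalized eigenvalues of the two Gram matrices, and they observe that knowledge of $U$ excludes negative transfer. This guarantee holds only within distance $U$. Beyond it, the risk of their estimator is unbounded, and they leave a data-driven choice of $U$ to future work.

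Our goal is to find the cost of excluding negative transfer with no information about the sources, and to do so for every procedure at once. Call a procedure *safe* if its risk never exceeds that of target-only least squares. Our contributions are as follows.

(*i*) Every transfer procedure has an explicit safe version with essentially the same risk, parameter by parameter. The relative loss is $O(L^{3/2}/\sqrt d)$ on a ball of radius $e^L$, up to an additive $e^{-L}$. We prove a matching lower bound, including the power of $L$.

(*ii*) Any $M$ procedures computed from the same data can be combined with excess risk of order $\min\{d,\sqrt d\log M\}$ over the best of them, and this order is optimal. The leading constant is one, the benchmark uses the full sample, and the procedures need only be measurable.

(*iii*) In the model of Zhang et al. (2022), a safe estimator that does not know $U$ attains the minimax risk for known $U$ up to a factor $1+O((\log d/d)^{1/3})$ and a polynomially small remainder. This holds for all $U$, all spectra and all targets of polynomial norm.

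Most of the minimax theory of transfer concerns orders of magnitude, whether the distance is known (Kalan et al., 2020; Lei et al., 2021) or unknown (Hanneke and Kpotufe, 2019; Li et al., 2022; Chakraborty and Maity, 2026). Such results allow the risk to exceed the target-only risk by a constant factor. Exact domination is known for particular rules of James-Stein type (George, 1986; Green and Strawderman, 1991; Chen et al., 2015). Doing well on part of the parameter space under a cap on the maximum risk is the problem of Hodges and Lehmann (1952). It has been studied for normal priors (Berger, 1982), linear submodels (Bickel, 1984) and a scalar bias (Armstrong et al., 2025). To our knowledge, no earlier result covers arbitrary procedures.

In aggregation, the price is $\log M$ for fixed candidates (Nemirovski, 2000; Tsybakov, 2003). It remains so for projections and for affine estimators with bounded matrices (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018). For nonlinear candidates, Bellec and Zhang (2021) assume Lipschitz continuity, while Baraud et al. (2014) use approximation by linear spaces and have a leading constant above one. Splitting the sample by adding Gaussian noise (Nemirovski, 2000; Oliveira et al., 2024) applies to any candidate, but it compares with the candidate's risk at a higher noise level.

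To summarize our approach, we add noise to the target data in many small steps and then run the fixed-share algorithm of Herbster and Warmuth (1998) back along this path. One more step would require data less noisy than ours, so we take that step only in the analysis. Because all steps use the same rule, the regret is bounded by the change in the expectation of one bounded function under a small change of noise level. The one-step estimate is of the kind used by Juditsky et al. (2008), and favoring a baseline follows an idea of Even-Dar et al. (2008). Our lower bounds use random coding and the $\sqrt d$ width of the decoding threshold (Shannon, 1959; Polyanskiy et al., 2010).

Section 2 presents the framework and the price of safety. Section 3 treats multiple procedures and unknown distances. The appendix contains complete proofs.

## 2 LINEAR REGRESSION MODELS

### 2.1 Mathematical Framework

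The target model is $\mathbf V=\mathbf W\theta_T+\epsilon$, with a fixed design $\mathbf W$, a parameter $\theta_T\in\mathbb R^d$ and noise $\epsilon\sim\mathcal N(0,\sigma_T^2I)$. As in Zhang et al. (2022), the loss is $|\mathbf W(\widehat\theta-\theta_T)|^2$, where $|\cdot|$ is the Euclidean norm. We measure it in units of $\sigma_T^2$.

**Assumption 2.1.** *The matrix $\mathbf W^\top\mathbf W$ is invertible and $\sigma_T$ is known.*

Multiplying $\theta_T$ and its least squares estimate by $(\mathbf W^\top\mathbf W)^{1/2}/\sigma_T$ gives
$$Y=\theta+\xi,\qquad \xi\sim\mathcal N(0,I_d),$$
and the loss becomes the squared Euclidean distance to $\theta$.

Let $S$ collect everything else: the data from any number of sources, the target residuals and any auxiliary randomness. We assume only that $S$ is independent of $\xi$. A *procedure* is a measurable map $f(Y,S)\in\mathbb R^d$, and its risk is
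$$R(f)=\mathbb E|f(Y,S)-\theta|^2 .$$
The risk depends on $\theta$ and on the law of $S$. Least squares has risk $d$, so we call $f$ **safe** if $R(f)\le d$ for all $\theta$ and all laws of $S$.

Throughout, $c,c_0,C,d_0$ are positive absolute constants, and $c,C$ may change between occurrences. The parameter $L$ always satisfies
$$d\ge d_0,\qquad 20\log d\le L\le c_0d^{1/3}.\tag{1}$$

#### 2.1.1 Derivation of the Upper Bound

We first describe a rule that combines $M$ procedures $f_j$. We fix $S$ and omit it from the notation. The rule takes handicaps $c_j\in[0,d]$, a share $\alpha\in(0,1/2]$ and a horizon $N\ge1$. Set
$$t=\frac1{110d},\qquad\eta=\frac t8 .$$
Let $\bar f_j(y)$ be the projection of $f_j(y)$ onto the ball of radius $2\sqrt d$ centered at $y$. For a probability vector $w$, define
$$T(w;y,z)_j=(1-\alpha)\frac{w_je^{-\eta\ell_j}}{\sum_iw_ie^{-\eta\ell_i}}+\frac\alpha M,\qquad \ell_j=|z-\bar f_j(y)|^2+c_j .$$

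Given an input $y$, the rule has three steps.

1. Draw $K$ uniformly from $\{0,\dots,N-1\}$, and draw independent $g_1,\dots,g_K\sim\mathcal N(0,I)$.
2. Put $y_0=y$, $\;y_k=y_{k-1}+\sqrt t\,g_k$ and $z_k=y_k-g_k/\sqrt t$.
3. Start from uniform weights and apply $w\leftarrow T(w;y_k,z_k)$ for $k=K,K-1,\dots,1$. Call the result $w^K(y)$.

With $w=w^K(Y)$, the combined procedure is
$$F=\sum_jw_j\bar f_j(Y).\tag{2}$$
The noisy copies determine only the weights. The candidates in (2) are evaluated on the original data.

Write
$$D=\sum_jw_j|\bar f_j(Y)-F|^2,\qquad \bar c=\sum_jw_jc_j,\qquad v_c=\sum_jw_j(c_j-\bar c)^2 .$$
Let $\varphi_j(y)=\mathbb E[-\log w_j^K(y)]$, where the expectation is over $K$ and the $g_k$. Then $0\le\varphi_j\le\log(M/\alpha)$.

**Lemma 2.1.** *Let $Y'\sim\mathcal N(\theta,(1-t)I)$. For every $\theta$ and $j$,*
$$\begin{aligned}\mathbb E\Big[|F-\theta|^2+\frac D2+\bar c-\frac{v_c}{2d}\Big]\le{}& R(f_j)+c_j+Ce^{-d/4}\\&+\frac1\eta\Big(\mathbb E\varphi_j(Y)-\mathbb E\varphi_j(Y')+2\alpha+\frac{\log M}N\Big).\end{aligned}$$

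Handicapping one of two procedures protects the other.

**Proposition 2.1.** *Under (1), for any procedures $f_0,f_1$, the rule (2) can be tuned so that, for all $\theta$ and all laws of $S$,*
$$R(F)\le R(f_0)+e^{-4L},\qquad R(F)\le R(f_1)+CL^{3/2}\sqrt d .$$
*If $f_0=Y$, then also*
$$R(F)\le\big(1+CL^{3/2}/\sqrt d\,\big)R(f_1)+e^{-4L}.$$

The baseline $f_0$ may be any target-only method, such as the Lasso. For least squares, the excess over the baseline can be removed entirely, which gives our main upper bound.

**Theorem 2.1.** *Under (1), for every procedure $f$ and every measurable center $m(S)\in\mathbb R^d$, there is an explicit procedure $\widetilde f$ such that, for all $\theta$ and all laws of $S$, we have $R(\widetilde f)<d$ and*
$$R(\widetilde f)\le\Big(1+\frac{CL^{3/2}}{\sqrt d}\Big)R(f)+e^{-L}+d\,\mathbb P\big(|\theta-m(S)|>e^L\big).$$

*Sketch of Proof*: Replace $f$ by $Y$ when $Y$ is far from $m(S)$, and apply Proposition 2.1. The risk then exceeds $d$ by at most $e^{-4L}$ near the center, and by a Gaussian tail far from it. A very small admixture of the James-Stein estimator absorbs both. $\square$

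**Remark 2.1.** The center may be zero or any source-based estimate. With $L=A\log d$, the ball has radius $d^A$, the additive error is $d^{-A}$, and $\widetilde f$ makes polynomially many calls to $f$. Since the bound is multiplicative, it preserves the gain from transfer even when $R(f)$ is far smaller than one.

#### 2.1.2 Derivation of the Lower Bound

No method improves the order of the factor in Theorem 2.1, even with full knowledge of $f$.

**Theorem 2.2.** *Under (1), there is a procedure $f$ with the following property. Fix any law of $S$. If $R(\widetilde f)\le d$ for all $\theta$, then at some $\theta$ with $|\theta|\le e^L$,*
$$R(\widetilde f)>\Big(1+\frac{L^{3/2}}{1000\sqrt d}\Big)R(f)+e^{-L}.$$

*Sketch of Proof*: The procedure $f$ holds a large library of source models. It returns a model that passes a likelihood ratio test, and returns $Y$ if none does. Safety in effect raises the threshold of this test by order $L$. A pigeonhole argument finds a library size at which this increases the risk by the stated factor. $\square$

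Thus the relative price of safety is of exact order $L^{3/2}/\sqrt d$ throughout (1).

**Remark 2.2.** Our results require Gaussian target noise of known variance, and we have not optimized the constants. Some condition on $d$ is necessary, since $Y$ is admissible for $d\le2$.

### 2.2 Comparison with Basic Approaches

Pooling and fixed interpolation have a bias proportional to the source-target difference, so neither is safe.

James-Stein shrinkage toward $m(S)$ has risk $d-(d-2)^2\,\mathbb E|Y-m(S)|^{-2}$ and is safe. However, it ignores the geometry of the designs. If $m(S)$ is exact in half of the directions and very noisy in the others, its gain is negligible, although half of the risk could be saved.

Validation uses the independent copies
$$Y_+=Y+\sqrt s\,g,\qquad Y_-=Y-g/\sqrt s,\qquad g\sim\mathcal N(0,I).\tag{3}$$
Fitting on $Y_+$ and aggregating on $Y_-$ costs order $s^{-1}\log M$, but the benchmark is then the risk at noise variance $1+s$. For clipped procedures and $s\le d^{-1/2}$, a change of measure bounds the resulting loss by $O(sd^{3/2})$. Balancing the two terms gives $d^{3/4}$ for fixed $M$. We show next that the optimal order is $d^{1/2}$.

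## 3 MULTIPLE PROCEDURES AND UNKNOWN DISTANCES

Define the price of aggregation without sample splitting by
$$\Delta(d,M)=\sup_{f_1,\dots,f_M}\ \inf_{\widetilde f}\ \sup_\theta\Big[R(\widetilde f)-\min_jR(f_j)\Big].$$
Here all procedures are measurable functions of $Y$, and $\theta$ ranges over the points where the minimum is finite.

**Theorem 3.1.** *For all $d\ge1$ and $M\ge2$,*
$$c\min\{d,\sqrt d\log M\}\le\Delta(d,M)\le\min\big\{d,\sqrt{2d}\,(\log M+\sqrt2)\big\}.$$
*Moreover, for arbitrary procedures $f_j(Y,S)$, the rule (2) with $c_j=0$, $\alpha=1/(2d)$ and $N=d$ satisfies*
$$R(F)\le\min_jR(f_j)+C\sqrt d\log(dM)$$
*for all $\theta$ and all laws of $S$.*

The upper bound on $\Delta$ is nonconstructive. The explicit rule calls each procedure at most $d$ times, and Theorem 2.1 can then be applied to make it safe.

We now return to minimax transfer. Suppose that there are $q$ sources, each a Gaussian linear model with an arbitrary fixed design and a known variance. Write their parameters $\theta_1,\dots,\theta_q$ in the same coordinates as $\theta$. For given seminorms $\|\cdot\|_k$, let
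$$\Theta(U)=\{(\theta,\theta_1,\dots,\theta_q):\ \|\theta_k-\theta\|_k\le U_k\text{ for all }k\}.$$
Let $R^\star(U)$ be the minimax risk over $\Theta(U)$, among all estimators that know $U$. For $q=1$ and the Euclidean norm, this is the problem of Zhang et al. (2022).

**Theorem 3.2.** *Fix $A\ge1$. There is a constant $C_A$ such that the following hold for all $d$ that are sufficiently large in terms of $A$.*

1. *For $q=1$ and the Euclidean norm, there is a safe procedure $\widetilde f$ such that, for every $U\ge0$ and every point of $\Theta(U)$ with $|\theta|\le d^A$,*
$$R(\widetilde f)\le\Big(1+C_A\Big(\frac{\log d}d\Big)^{1/3}\Big)R^\star(U)+d^{-A}.$$
2. *For any $q$, any seminorms and any $s\in[d^{-1/3},1]$, there is a safe procedure $\widetilde f$ such that, for every $U\in[d^{-A},d^A]^q$ and every point of $\Theta(U)$ with $|\theta|\le d^A$,*
$$R(\widetilde f)\le(1+C_As)R^\star(U)+\frac{C_A\,q\log d}s .$$

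The constants do not depend on the designs. Part 2 allows non-commuting Gram matrices and $\ell_1$ contrasts.

## A Proofs and Related Results

We use $\mathbb E|\xi|^4\le3d^2$ and the following standard bounds. The first is due to Laurent and Massart (2000), and the second follows from Gaussian concentration:
$$\mathbb P\big(\big||\xi|^2-d\big|>4\sqrt{du}\big)\le2e^{-u}\qquad(0<u\le d),\tag{4}$$
$$\mathbb P(|\xi|>a)\le e^{-a^2/8},\qquad\mathbb E\big[|\xi|^2;|\xi|>a\big]\le Ce^{-a^2/16}\qquad(a\ge2\sqrt d).\tag{5}$$
Sections A.1 to A.3 work conditionally on $S$. Integrating over $S$ gives the stated results.

### A.1 Proof of Lemma 2.1

*Step 1: one update.* Fix $Y=\theta+\xi$ and a weight vector $w$. Write $\bar f_i=\bar f_i(Y)$, $F=\sum_iw_i\bar f_i$ and $u_i=\bar f_i-F$. Let $Z\sim\mathcal N(\theta,(1/t-1)I)$. The losses in $T(w;Y,Z)$ are
$$\ell_i=|Z-F|^2+\bar c-\big[2\langle Z-F,u_i\rangle-|u_i|^2-(c_i-\bar c)\big].$$
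Since $\eta=t/8$, we have $\mathbb E_Ze^{2\eta\langle Z-\theta,u_i\rangle}\le e^{\eta|u_i|^2/4}$. Jensen's inequality therefore gives
$$\mathbb E_Z\log\sum_iw_ie^{-\eta\ell_i}\le-\eta\big(\mathbb E_Z|Z-F|^2+\bar c\big)+\log\sum_iw_ie^{x_i},$$
where
$$x_i=\eta\Big[2\langle\theta-F,u_i\rangle-\frac34|u_i|^2-(c_i-\bar c)\Big],\qquad\sum_iw_ix_i=-\frac34\eta D .$$

Suppose that $|\xi|\le2\sqrt d$. Then $|\theta-F|$ and $|u_i|$ are at most $4\sqrt d$. As $\eta=1/(880d)$, we get $x_i\le33\eta d\le1$ and
$$x_i^2\le3\eta^2\big[73d|u_i|^2+(c_i-\bar c)^2\big]\le\frac\eta4|u_i|^2+\frac{\eta}{2d}(c_i-\bar c)^2 .$$
Using $e^x\le1+x+x^2$ for $x\le1$, we obtain
$$\log\sum_iw_ie^{x_i}\le-\frac{\eta D}2+\frac{\eta v_c}{2d}.$$
If $|\xi|>2\sqrt d$, then $x_i\le9\eta|\xi|^2$ and $D\le4d\le|\xi|^2$. The last display then holds with $10\eta|\xi|^2$ added to its right side.

Next, dropping the share term in $T$ gives
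$$-\log T(w;Y,Z)_j\le2\alpha-\log w_j+\eta\ell_j+\log\sum_iw_ie^{-\eta\ell_i},$$
and
$$\mathbb E_Z\big[\ell_j-|Z-F|^2\big]=|\bar f_j-\theta|^2-|F-\theta|^2+c_j .$$
Projection does not increase the distance to $\theta$ when $|\xi|\le2\sqrt d$. Otherwise $|\bar f_j-\theta|^2\le4|\xi|^2$. Combining these facts,
$$\begin{aligned}|F-\theta|^2+\frac D2+\bar c-\frac{v_c}{2d}\le{}&|f_j(Y)-\theta|^2+c_j+14|\xi|^2\mathbf 1\{|\xi|>2\sqrt d\}\\&+\frac1\eta\big(2\alpha-\log w_j+\mathbb E_Z\log T(w;Y,Z)_j\big).\end{aligned}\tag{6}$$

*Step 2: shifting the path.* Realize $Y=Y'+\sqrt t\,g_0$, where $g_0\sim\mathcal N(0,I)$ is independent of $Y'$, and put $Z=Y-g_0/\sqrt t$. Then $\operatorname{Cov}(Z,Y)=0$ and $Z\sim\mathcal N(\theta,(1/t-1)I)$. Hence $Z$ is independent of $(Y,K,g_1,g_2,\dots)$, and (6) applies with $w=w^K(Y)$.

Now run the rule from the input $Y'$, with $K+1$ steps and increments $g_0,g_1,\dots,g_K$. The first pair on this path is $(Y,Z)$, and the remaining pairs are those of the path from $Y$. Therefore
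$$T\big(w^K(Y);Y,Z\big)=w^{K+1}(Y').$$
Since $K$ is uniform, $-\log w^0_j=\log M$ and $-\log w_j^N\ge0$, we have
$$\mathbb E\big[-\log w_j^{K+1}(Y')\big]\ge\mathbb E\varphi_j(Y')-\frac{\log M}N .$$
Taking expectations in (6) and using (5) completes the proof. $\square$

### A.2 Proof of Proposition 2.1

Set
$$\Lambda=5L,\qquad\alpha=e^{-\Lambda},\qquad N=\lceil e^\Lambda\rceil,\qquad\kappa=80\Lambda^{3/2}\sqrt d .$$
Give $f_0$ the handicap $0$ and $f_1$ the handicap $\kappa$. If the constant in the upper limit of (1) is small enough, then $\kappa\le d/16$. We have $\bar c=\kappa w_1$ and $v_c/(2d)\le\kappa w_0w_1/2$.

Let $G$ be the event $||\xi|^2-d|\le4\sqrt{d\Lambda}$, so that $\mathbb P(G^c)\le2e^{-\Lambda}$. At the point $\theta+\xi$, the ratio of the density of $Y'$ to that of $Y$ is
$$(1-t)^{-d/2}\exp\Big(-\frac{t|\xi|^2}{2(1-t)}\Big)\ge1-\frac t2\Big(\frac{|\xi|^2}{1-t}-d\Big).$$
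On $G$, this is at least $1-\frac52t\sqrt{d\Lambda}$.

By convexity, $-\log x\le2\Lambda(1-x)$ for $x\in[\alpha/2,1]$. Hence $0\le\varphi_j\le2\Lambda$ and $\mathbb E\varphi_j(Y)\le2\Lambda\,\mathbb E(1-w_j)$. It follows that
$$\begin{aligned}\frac{\mathbb E\varphi_j(Y)-\mathbb E\varphi_j(Y')}\eta&\le20\sqrt{d\Lambda}\;\mathbb E\varphi_j(Y)+Cd\Lambda e^{-\Lambda}\\&\le\frac\kappa2\,\mathbb E(1-w_j)+Cd\Lambda e^{-\Lambda}.\end{aligned}$$

Put $Q=\mathbb E[|F-\theta|^2+D/2]$, so that $Q\ge R(F)$, and put $\zeta=d\Lambda e^{-\Lambda}$. Since $w_0w_1\le1-w_j$ for both values of $j$, Lemma 2.1 gives
$$Q+\kappa\,\mathbb Ew_1\le R(f_j)+\kappa\mathbf 1\{j=1\}+\kappa\,\mathbb E(1-w_j)+C\zeta .$$
For $j=0$ and $j=1$, this reads
$$Q\le R(f_0)+C\zeta,\qquad Q\le R(f_1)+2\kappa\,\mathbb Ew_0+C\zeta .\tag{7}$$
Under (1) we have $C\zeta\le e^{-4L}$, so the first two claims follow.

If $f_0=Y$, then
$$|F-\theta|^2+D=\sum_iw_i|\bar f_i-\theta|^2\ge w_0|\xi|^2 .$$
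As $|\xi|^2\ge d/2$ on $G$, we get $\mathbb Ew_0\le4Q/d+2e^{-\Lambda}$. Clipping makes $Q$ finite, and $8\kappa/d\le1/2$. Substituting in (7) and rearranging yields
$$Q\le(1+16\kappa/d)R(f_1)+C\zeta .\qquad\square$$

### A.3 Proof of Theorem 2.1

Given $S$, translate so that $m(S)=0$, and put $\rho=e^L$. Let $f_1(y)=f(y)$ for $|y|\le2\rho$, and let $f_1(y)=y$ otherwise. Let $F$ be given by Proposition 2.1 with $f_0=Y$. Define
$$\widetilde f=(1-\beta)F+\beta\Big(1-\frac{d-2}{|Y|^2}\Big)Y,\qquad\beta=\frac1{2d\rho}.$$
The estimator of James and Stein (1961) has risk
$$d-(d-2)^2\,\mathbb E|Y|^{-2}\le d-\frac{(d-2)^2}{d+|\theta|^2}.$$
By convexity of the loss, and since $\beta(d-2)^2\ge1/\rho$,
$$R(\widetilde f)-d\le(R(F)-d)_+-\frac1{\rho(d+|\theta|^2)}.\tag{8}$$

If $|\theta|\le4\rho$, the right side of (8) is at most $e^{-4L}-e^{-3L}/17<0$.

Suppose that $|\theta|>4\rho$. We have $F=Y$ unless $|Y|\le2\rho$. In the latter case, $|\xi|>|\theta|/2$ and $|F-\theta|\le2|\xi|$. By (5), the right side of (8) is at most $Ce^{-|\theta|^2/64}-|\theta|^{-3}<0$. Thus $R(\widetilde f)<d$ for every $\theta$.

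If $|\theta|\le\rho$, then (5) gives $R(f_1)\le R(f)+e^{-4L}$. With $\kappa$ as in Section A.2,
$$R(\widetilde f)\le R(F)+\beta d\le(1+16\kappa/d)R(f)+3e^{-4L}+\tfrac12e^{-L}.$$
The last two terms sum to at most $e^{-L}$. For values of $S$ with $|\theta-m(S)|>\rho$, we bound the conditional risk by $d$. $\square$

### A.4 Proof of Theorem 2.2

We begin with a construction that is also used in Section A.5. A *library* consists of independent vectors $\vartheta_1,\dots,\vartheta_n\sim\mathcal N(0,pI)$. The target $\theta$ is a uniformly chosen member, and $Y=\theta+\xi$.

Let $\mathbb E_0$ denote expectation under $Y\sim\mathcal N(0,(1+p)I)$. The log-density of $\mathcal N(\vartheta,I)$ relative to this law is
$$\imath(\vartheta,y)=\mu-\frac{|y-\vartheta|^2}2+\frac{|y|^2}{2(1+p)},\qquad\mu=\frac d2\log(1+p).$$
For every fixed $y$, we have $\mathbb Ee^{\imath(\vartheta_1,y)}=1$. Both $|\xi|^2$ and $|Y|^2/(1+p)$ are chi-squared with $d$ degrees of freedom, so (4) gives
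$$\mathbb P\big(|\imath(\theta,Y)-\mu|>4\sqrt{du}\big)\le4e^{-u}\qquad(0<u\le d).\tag{9}$$
Define $\Phi(x)=\mathbb E[|\xi|^2;\ \imath(\theta,Y)\le x]$, which does not depend on $n$. By (9) and the Cauchy-Schwarz inequality,
$$\Phi(\mu-4\sqrt{du})\le4de^{-u/2},\qquad\Phi(\mu+4\sqrt{du})\ge d-4de^{-u/2}.\tag{10}$$

**Lemma A.1.** *Let $f(y)$ be the first member with $\imath(\vartheta_l,y)>x$ and $|\vartheta_l-y|\le2\sqrt d$, and let $f(y)=y$ if there is none. Averaged over the library and the target,*
$$\mathbb E|f(Y)-\theta|^2\le\Phi(x)+Cd\,\big(ne^{-x}+e^{-d/2}\big)^{1/2}.$$

*Proof.* Members other than the target are independent of $Y$. By Markov's inequality, one of them passes the test with probability at most $ne^{-x}$. If none does and $|\xi|\le2\sqrt d$, the loss equals $|\xi|^2\mathbf 1\{\imath(\theta,Y)\le x\}$. The loss is always at most $(|\xi|+2\sqrt d)^2$. Now apply (5) and the Cauchy-Schwarz inequality. $\square$

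We now prove the theorem. Take $p=e^L$ and $\varepsilon=L^{3/2}/(1000\sqrt d)$, so that $\varepsilon\le1$.

*Step 1: the threshold.* Let $x_k=\mu+4\sqrt{dL}-kL/3$. By (10), $\Phi(x_0)\ge1$, and the first index $k^\ast$ with $\Phi(x_{k^\ast})\le e^{-L/20}$ satisfies $k^\ast\le25\sqrt{d/L}$. Hence $(1+2\varepsilon)^{k^\ast}\le e^{L/20}$, and some $k<k^\ast$ satisfies
$$\Phi(x_k)\ge(1+2\varepsilon)\Phi(x_{k+1}),\qquad\Phi(x_k)>e^{-L/20}.\tag{11}$$
Take $n=\lceil e^{x_{k+1}-L/3}\rceil$. The exponent is positive because $\mu\ge dL/2$.

Let $f$ be the procedure of Lemma A.1 with $x=x_{k+1}$. For a library $\mathcal C$, let $r(\mathcal C)$ be the risk of $f$ averaged over the members. Then
$$\mathbb E\,r(\mathcal C)\le\Phi(x_{k+1})+Cde^{-L/6}.\tag{12}$$

*Step 2: a consequence of safety.* Suppose that $R(\widetilde f)\le d$ for all $\theta$. Averaging $\widetilde f$ over $S$ can only lower its risk, so we may assume that $\widetilde f=Y+g(Y)$.

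Under the prior $\mathcal N(0,pI)$, the Bayes rule is $pY/(1+p)$ and the Bayes risk is $d-d/(1+p)$. Therefore
$$\mathbb E_0\Big|g(Y)+\frac Y{1+p}\Big|^2\le\frac d{1+p},\qquad\text{and hence}\qquad\mathbb E_0|g(Y)|^2\le\frac{4d}p .$$

Let $E$ be the event that $\imath(\theta,Y)\le x_k$ and $|\xi|\le2\sqrt d$. On $E$, the loss of $\widetilde f$ is at least $|\xi|^2-4\sqrt d\,|g(Y)|$. Put
$$H(y)=\frac1n\sum_le^{\imath(\vartheta_l,y)}\mathbf 1\{\imath(\vartheta_l,y)\le x_k\}.$$
Then $\mathbb E[|g(Y)|\mathbf 1_E\mid\mathcal C]\le\mathbb E_0[H|g|]$. By the Cauchy-Schwarz inequality, the risk of $\widetilde f$ averaged over the members is at least
$$b(\mathcal C):=\mathbb E\big[|\xi|^2\mathbf 1_E\mid\mathcal C\big]-8d\,p^{-1/2}(\mathbb E_0H^2)^{1/2}.$$
This quantity does not depend on $\widetilde f$. For each $y$, independence of the members gives
$$\mathbb EH(y)^2\le1+e^{x_k}/n\le1+e^{2L/3}.$$
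Together with (5), this yields
$$\mathbb E\,b(\mathcal C)\ge\Phi(x_k)-Cde^{-L/6}.\tag{13}$$

*Step 3: conclusion.* Let $o(\mathcal C)$ be the fraction of members with norm above $e^L$. By (5), its mean is at most $\exp(-e^L/8)$. Combining (11), (12) and (13),
$$\mathbb E\big[b(\mathcal C)-(1+\varepsilon)r(\mathcal C)-e^{-L}-d\,o(\mathcal C)\big]\ge\frac\varepsilon3e^{-L/20}-Cde^{-L/6}>0 .$$
The last inequality holds because $e^{7L/60}\ge d^{7/3}$ and $d\ge d_0$.

Fix a library for which the bracket is positive, and let $f$ be the associated procedure. Suppose that $R(\widetilde f)\le(1+\varepsilon)R(f)+e^{-L}$ at every member of norm at most $e^L$. Since $R(\widetilde f)\le d$ at the other members, averaging would make the bracket nonpositive. This contradiction proves the theorem. $\square$

### A.5 Proof of Theorem 3.1

*The explicit rule.* The Kullback-Leibler divergence of the law of $Y'$ from that of $Y$ is
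$$\frac d2\big(-t-\log(1-t)\big)\le\frac{dt^2}2 .$$
By Pinsker's inequality, their total variation distance is at most $t\sqrt d/2$. Since $0\le\varphi_j\le\log(2dM)$, Lemma 2.1 gives
$$R(F)\le R(f_j)+4\sqrt d\log(2dM)+C\log M .$$

*The upper bound on $\Delta$.* The procedure $Y$ gives $\Delta\le d$. For the other bound, put
$$B(\theta)=\min_jR(f_j)+\sqrt{2d}\,(\log M+\sqrt2).$$
Consider a finitely supported prior on the set where $B$ is finite. Let $J=J(\theta)$ be an index attaining the minimum, and let $Y_v=\theta+\sqrt v\,\xi$. Let $r$ and $r'$ be the Bayes risks given $Y$ and given $(Y,J)$, respectively. Using $f_J$ shows that $r'\le\mathbb E\min_jR(f_j)$.

The identity of Guo et al. (2005) states that the derivative of the mutual information $I(\theta;Y_v)$ at $v=1$ equals $-r/2$. Conditionally on $J$, it gives $-r'/2$. Since
$$I(\theta;Y_v)-I(\theta;Y_v\mid J)=H(J)-H(J\mid Y_v),$$
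where $H$ now denotes entropy, we obtain
$$r-r'=2\,\partial_vH(J\mid Y_v)\big|_{v=1}.$$

Let $h(j,y)=-\log\mathbb P(J=j\mid Y_1=y)$, which grows at most linearly in $y$. We have $H(J\mid Y_v)\le\mathbb Eh(J,Y_v)$, with equality at $v=1$. The two derivatives therefore agree at $v=1$. Differentiating the Gaussian density gives
$$r-r'=\mathbb E\big[h(J,Y)(|\xi|^2-d)\big]\le\sqrt{2d}\,\big(\mathbb Eh(J,Y)^2\big)^{1/2}.$$
As $J$ takes at most $M$ values, $\mathbb P(h(J,Y)>\log M+x)\le e^{-x}$. The last factor is thus at most $\log M+\sqrt2$, and so $r\le\mathbb EB(\theta)$.

By the minimax theorem for finite parameter sets, for every $\delta>0$ and every finite set of $\theta$'s, some procedure has risk at most $B+\delta$ on that set.

Fix $\theta^\circ$ with $B(\theta^\circ)<\infty$. In $L^2(\mathcal N(\theta^\circ,I);\mathbb R^d)$, each set $\{f:R(f)\le B(\theta)+\delta\text{ at }\theta\}$ is convex, and it is closed by Fatou's lemma. It is therefore weakly closed. For $\theta=\theta^\circ$ it is also bounded, and hence weakly compact. These sets have the finite intersection property, so some procedure has risk at most $B$ everywhere.

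*The lower bound on $\Delta$.* For bounded $d$, take two constant procedures at unit distance from each other. The two-point bound gives $\Delta\ge c$. We may thus assume that $d$ is large. Since $\Delta$ is nondecreasing in $M$, we may also assume that $\log M\le\sqrt d$.

Use the libraries of Section A.4 with $p=1$, so that $\mu=\frac d2\log2$. Let $r_n$ be the expected Bayes risk of the uniform prior on a library of size $n$. Put $a=e^{-7}/2$, and let $u$ be a large absolute constant.

If $\log n\le\mu-5\sqrt{du}$, apply Lemma A.1 with $x=\mu-4\sqrt{du}$. By (10),
$$r_n\le Cde^{-u/2}\le ad/4 .$$

Suppose instead that $\mu+5\sqrt{du}\le\log n\le d$. For any rule that guesses the index of the target, a change of measure gives
$$\mathbb P\big(\text{correct},\ \imath(\theta,Y)\le x\big)\le e^x/n .$$
With $x=\mu+4\sqrt{du}$, (9) shows that the rule is correct with probability at most $5e^{-u}$.

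The Chernoff bound $\mathbb P(\chi_d^2\le2ad)\le(2ae)^{d/2}=e^{-3d}$ and a union bound show that, with probability at least $1-e^{-d}$, all members are more than $2\sqrt{ad}$ apart. In that case, an estimate within $\sqrt{ad}$ of the target identifies its index. Hence
$$r_n\ge ad\,(1-5e^{-u}-e^{-d})\ge ad/2 .$$

Start from $n=\lfloor e^{\mu-5\sqrt{du}}\rfloor$ and multiply repeatedly by $M$. The second range is reached within $C\sqrt d/\log M$ steps. Therefore some $n$ satisfies
$$r_{nM}-r_n\ge c\sqrt d\log M .$$

Split a library of size $nM$ into $M$ parts of size $n$, and let $f_j$ be the Bayes rule for part $j$. For every $\widetilde f$, the average of $R(\widetilde f)-\min_jR(f_j)$ over the library is at least the Bayes risk of the whole library minus the mean Bayes risk of its parts. This difference has expectation $r_{nM}-r_n$, so some library attains the claimed bound. $\square$

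### A.6 Proof of Theorem 3.2

We use the following result of Dalalyan and Tsybakov (2008). Given fixed vectors $b_j$, a probability vector $(p_j)$ and an observation from $\mathcal N(\theta,vI)$, exponential weighting has risk at most
$$\min_j\big\{|b_j-\theta|^2+4v\log(1/p_j)\big\}.$$
Apply it to $Y_-$ in (3), conditionally on $(Y_+,S)$, with $s\le1$. For candidates $f_j(Y_+,S)$, we obtain a procedure $f$ with
$$R(f)\le\min_j\Big\{R(f_j)+\frac8s\log\frac1{p_j}\Big\}.\tag{14}$$
In both parts, $\widetilde f$ is obtained from $f$ by Theorem 2.1, with $m=0$ and $L=20A\log d$. It is safe. For $|\theta|\le d^A$ and $s\ge d^{-1/3}$, it satisfies
$$R(\widetilde f)\le(1+s)R(f)+d^{-20A}$$
once $d$ is large. It remains to choose the candidates.

*Part 2.* Put $a=1+s$, and take the geometric grid of ratio $a$ in $[d^{-A},d^A]^q$ that starts at $d^{-A}$ in each coordinate. The logarithm of its size is at most $C_Aq\log d$.

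For a grid point $U'$, construct a candidate as follows. Divide $Y_+$ and the source responses by $a$, and add noise to restore the original variances. Apply a procedure with risk at most $aR^\star(U')$ on $\Theta(U')$, and multiply its output by $a$. This candidate has risk at most $a^3R^\star(U')$ on $\Theta(aU')$.

Every $U$ in the stated range has a grid point with $U'\le U\le aU'$ coordinatewise, and $R^\star(U')\le R^\star(U)$. The claim follows from (14) with uniform $p_j$.

*Part 1.* Take $s=(\log d/d)^{1/3}$. In the generalized eigenbasis of Zhang et al. (2022), the source reduces to independent observations $B_i\sim\mathcal N(\theta_i+\delta_i,1/\lambda_i)$ with $|\delta|\le U$. Subscripts now denote coordinates, and $\lambda_i=0$ means that there is no observation. Put $R_0=\sum_i(1+\lambda_i)^{-1}$.

Add to the grid candidates the pooled estimator with coordinates $(Y_{+,i}+\lambda_iB_i)/(1+\lambda_i)$. Its risk is at most $(1+s)R_0+U^2$. Give it probability $1-d^{-A-2}$, and spread the remainder uniformly over the grid. By (14), on $\Theta(U)$,
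$$R(f)\le(1+s)R_0+U^2+16d^{-A-1}\qquad(U\ge0),\tag{15}$$
$$R(f)\le(1+s)^3R^\star(U)+C_As^2d\qquad(d^{-A}\le U\le d^A).\tag{16}$$

We next bound $R^\star(U)$ from below, for $U^2\le d/2$. Let the $\delta_i$ be independent and uniform on $\{\pm b\}$, where $b^2=U^2/d$. Give $\theta$ an independent Gaussian prior whose variance tends to infinity. In the limit, the Bayes risk in coordinate $i$ is
$$\frac1{1+\lambda_i}+\Big(\frac{\lambda_i}{1+\lambda_i}\Big)^2e_i ,$$
where $e_i$ is the Bayes risk for estimating $\delta_i$ from $B_i-Y_i$. The noise in $B_i-Y_i$ has variance at least one, so
$$e_i\ge b^2\big(1-\mathbb E\tanh^2(b^2+b\xi_1)\big)\ge b^2(1-2b^2).$$
Also $\sum_i\lambda_i^2/(1+\lambda_i)^2\ge d-2R_0$. We conclude that $R^\star(U)\ge R_0$ for all $U$, and that
$$R^\star(U)\ge R_0+U^2\Big(1-\frac{2R_0}d\Big)\Big(1-\frac{2U^2}d\Big)\qquad(U^2\le d/2).\tag{17}$$

There are four cases.

- If $U<d^{-A}$, the claim follows from (15) and $R_0\le R^\star(U)$.
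- Suppose that $R^\star(U)\le sd$, which is at most $d/20$ for large $d$. Monotonicity and (17) at $U^2=d/4$ force $U^2<d/4$. Then (17) gives $U^2\le3R^\star(U)$, and hence $R_0+U^2\le(1+Cs)R^\star(U)$. The claim follows from (15).
- If $R^\star(U)>sd$ and $d^{-A}\le U\le d^A$, the claim follows from (16).
- If $U>d^A$, fix the source parameter. Give the coordinates of $\delta$ independent priors on $[-\sqrt d,\sqrt d]$ with density proportional to $\cos^2(\pi x/(2\sqrt d))$, so that $|\delta|\le d\le U$. Each prior has Fisher information $\pi^2/d$, and the van Trees inequality gives $R^\star(U)\ge d/(1+\pi^2/d)$. The claim follows from $R(\widetilde f)\le d$. $\square$
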